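# EXACTLY UNBIASED ESTIMATION OF THE BAYES THRESHOLD FROM A MIXTURE WITH VARYING CONCENTRATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a classification threshold can be estimated so that the posterior probability of each class at the estimated point has mean 1/2, whatever the distributions of the classes. For a correctly classified sample of any size, a suitably chosen near-minimizer of the empirical risk has this property exactly. For a mixture with varying concentrations it can be achieved, up to an explicit term due to constant rules, if and only if the prior probability lies in the range of the concentrations. For every nondegenerate model with a monotone likelihood ratio, our estimator is the best unbiased one up to a constant factor. No unbiased estimator converges faster than $N^{-1/3}$ at even one regular model, however smooth.

*Mathematics Subject Classification.* Primary 62H30; Secondary 62G05, 62G20.

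*Key words and phrases.* Empirical risk, unbiased estimation, information inequality, cube root asymptotics, mixtures with varying concentrations.

## 1. Introduction

Suppose that an object with a numerical characteristic $\xi$ is assigned to the first of two classes if $\xi\le t$ and to the second if $\xi>t$. In regular models the two classes are equally probable at the best threshold $t^B$. In other words, $\pi(t^B)=1/2$, where $\pi(x)$ is the posterior probability of the second class given $\xi=x$. We ask whether an estimator $\hat t$ can inherit this property on average:
$$\mathsf E\,\pi(\hat t)=\tfrac12\qquad\text{for all distributions of the classes.}\tag{1}$$
In a medical test, (1) would mean that a patient whose reading equals the estimated cut-off is ill with probability exactly 1/2, averaged over learning samples. The analogous fact for quantiles is the identity $\mathsf EF(X_{(k)})=k/(n+1)$ behind Wilks' tolerance limits [14]. However, $\pi$ depends on values of densities, and such quantities usually have no useful unbiased estimators [10].

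Ivan'ko and Maĭboroda [8] studied two estimators of $t^B$ based on a sample of size $N$ from a mixture with varying concentrations. The minimal empirical risk estimator converges at the rate $N^{-1/3}$, as it does for classified samples [12]. The kernel-based empirical Bayes estimator converges at the rate $N^{-2/5}$. Their Remark 2.1 notes that the empirical risk has many minimizers and that the choice among them does not affect the limit law.

We show that a suitable choice yields (1). The recipe is simplest for equal priors and a classified sample with equally many objects of each class. Delete one observation at random and minimize the number of errors on the rest. Take the left end of the set of minimizers if the deleted object belongs to the second class, and the right end otherwise. Then (1) holds exactly, with $\pi(-\infty)=0$ and $\pi(+\infty)=1$. For other priors and for mixtures, a random tolerance of order $1/N$ is added.

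We then show that the slow rate of this estimator is forced by unbiasedness. Informally, differentiating (1) shows that the linear part of any unbiased estimator is a kernel statistic whose kernel is the distribution of the estimator itself. An estimator with spread $\kappa$ therefore has variance at least of order $1/(N\kappa)$, so $\kappa$ is at least of order $N^{-1/3}$.

The closest earlier results on bias are approximate and need smoothness. Banerjee, Durot, and Sen [1] obtain the bound $o(N^{-1/2})$ for the inverse of isotonic regression, which for binary responses is a minimal empirical risk threshold. Dai, Song, Barber, and Raskutti [2] obtain $N^{-2/3}$, up to logarithms, for isotonic regression itself. The lower bounds of Merkl and Mohammadi [11] for thresholds, and the bias–variance trade-offs of [3], concern the worst case over a class of models. Our identity is exact and needs no smoothness, and our lower bounds hold at individual models.

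Some ingredients have precedents. Pimentel [13] obtains mean identities for the location of the maximum of Brownian motion with drift. For sums with steps $\pm1$, the exchange of the first and last minimizers underlies the chain decomposition of Greene and Kleitman [5]. Our use of a deleted summand and a uniform multiplier resembles the zero bias construction [4].

## 2. The setting of the problem

The classes have known prior probabilities $p_1,p_2>0$ and unknown distributions $H_1,H_2$ with Borel densities $h_1,h_2$. Put $p_*=\min(p_1,p_2)$. The threshold $t$ has probability of error
$$L(t)=p_1+\int_{-\infty}^t u(x)\,dx,\qquad u=p_2h_2-p_1h_1 .$$
Write
$$m_w=wh_1+(1-w)h_2,\qquad v(w)=wp_2+(1-w)p_1 .$$
The observations $\xi_1,\dots,\xi_N$ are independent, and $\xi_j$ has density $m_{w_j}$. The concentrations $w_j\in[0,1]$ are known and not all equal. We put $v_j=v(w_j)$. A *classified* sample is one with all $w_j\in\{0,1\}$.

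Fix $\theta\in(0,1)$. Let $\mu$ be the measure with density $m=m_\theta$, and let $\mathcal X=\{x\in\mathbb R: m(x)>0\}$. Define
$$\eta=u/m\ \text{ on }\mathcal X,\qquad \eta=0\ \text{ on }[-\infty,\infty]\setminus\mathcal X .$$
The main case is $\theta=p_1$, when $\eta=2\pi-1$ on $\mathcal X$. For other $\theta$, the function $\eta$ is proportional to the deviation of the posterior probability in a population with concentration $\theta$ from its value where $u=0$. Checking the cases $w=0$ and $w=1$ gives
$$v(\theta)\,m_w=\bigl(v(w)+(\theta-w)\eta\bigr)\,m .\tag{2}$$

Statistics are allowed to depend on auxiliary randomization.

**Definition 2.1.** A statistic $T$ with values in $[-\infty,\infty]$ is *unbiased with remainder* $\zeta$ if $\zeta$ is a bounded statistic and
$$\mathsf E\,\eta(T)=\mathsf E\,\zeta\qquad\text{for all densities }h_1,h_2 .$$
Its risk is
$$R(T,\zeta)=\mathsf E|\eta(T)|+\mathsf E|\zeta|+\mathsf P\{T\notin\mathcal X\}.$$

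*Remark 2.1.* The definition is of interest when $\zeta$ is small, which is why $\zeta$ is charged in the risk. Some remainder is unavoidable, since the equation $\eta=0$ may have no solution. Indeed, if $h_1=h_2>0$ and $p_1\ne p_2$, then $\eta$ is a nonzero constant, and $\zeta=0$ would force $T$ to be infinite almost surely.

Let the weights $b_j$ satisfy
$$\frac1N\sum_j b_jw_j=-p_1,\qquad \frac1N\sum_j b_j(1-w_j)=p_2,\qquad |b_j|\le B .\tag{3}$$
The empirical risk
$$L_N(t)=p_1+\frac{S(t)}N,\qquad S(t)=\sum_j b_j\mathbb 1\{\xi_j\le t\},$$
then has mean $L(t)$. We also require
$$b_j(\theta-w_j)\ge0\qquad\text{for all }j.\tag{4}$$

*Remark 2.2.* Such weights exist whenever $\min w_j\le\theta\le\max w_j$. Split the sample into a group with $w_j\le\theta$ and a group with $w_j\ge\theta$, of sizes $n_-,n_+>0$ and mean concentrations $w_-<w_+$. Give these groups the respective weights
$$\frac{Nv(w_+)}{n_-(w_+-w_-)},\qquad -\frac{Nv(w_-)}{n_+(w_+-w_-)} .$$
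The weights $p_2a^2_{j:N}-p_1a^1_{j:N}$ of [8] satisfy (4) with $\theta=\sum w_jv_j/\sum v_j$. If the sample is classified, they satisfy it with every $\theta$.

We now construct the estimator, ignoring indices with $b_j=0$. Put
$$\lambda_j=\frac{b_j(\theta-w_j)}{Nv(\theta)},\qquad c_j=\frac{b_jv_j}{Nv(\theta)} .$$
By (3) and (4), $\lambda_j\ge0$, $\sum\lambda_j=1$, and $\sum c_j=0$. Let $S_j$ be the sum $S$ without its $j$th term, and let $U$ be uniform on $(0,1)$. Define
$$M_j=\{t\in\mathbb R: S_j(t)\le\min S_j+U|b_j|\},\qquad
\tau_j=\begin{cases}\inf M_j,&b_j>0,\\ \sup M_j,&b_j<0.\end{cases}$$
Draw an index $\iota$ with $\mathsf P\{\iota=j\}=\lambda_j$, where $U$, $\iota$, and the sample are independent. Set
$$\hat t=\tau_\iota,\qquad \hat\zeta=\sum_j c_j\mathbb 1\{|\tau_j|=\infty\}.\tag{5}$$
Then $|\hat\zeta|\le B/p_*$. Since $S\le\min S+2B$ on each $M_j$, the estimator $\hat t$ is a limit of thresholds whose empirical risk is within $2B/N$ of the minimum.

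## 3. Main results

The first four theorems hold for every $N$ and involve no smoothness assumptions.

**Theorem 3.1.** *Let* (3) *and* (4) *hold.*

(i) *The estimator $\hat t$ is unbiased with remainder $\hat\zeta$.*

(ii) *If $\min L_N<p_*-B/N$, then $\hat t$ is finite and $\hat\zeta=0$. If $d=p_*-\inf L>0$ and $N\ge2B/d$, this event has probability at least $1-\exp(-Nd^2/(2B^2))$.*

(iii) *If the sample is classified and $\theta=p_1$, then $\mathsf E\pi(\hat t)=1/2$ for all $h_1,h_2$, where $\pi(-\infty)=0$ and $\pi(+\infty)=1$.*

By Remark 2.2, Theorem 3.1 covers every $\theta$ in the range of the concentrations. No other value is possible.

**Theorem 3.2.** *Let $\theta\notin[\min w_j,\max w_j]$. If $T$ is unbiased with some remainder, then $T$ is almost surely infinite for all $h_1,h_2$.*

The accuracy of unbiased estimators at a given model is governed by
$$\varepsilon_N=\inf\bigl\{\varepsilon>0:\ N\varepsilon^2\mu\{|\eta|\le\varepsilon\}\ge1\bigr\}.$$

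**Theorem 3.3.** *Let* (3) *and* (4) *hold, and let $h_2/h_1$ be nondecreasing on $\mathcal X$. Then*
$$R(\hat t,\hat\zeta)\le C\varepsilon_N,$$
*where $C$ depends only on $p_1$, $\theta$, and $B$.*

**Theorem 3.4.** *Let $T$ be unbiased with a remainder satisfying $|\zeta|\le B'$. For every pair $h_1,h_2$ with $N\varepsilon_N^2\ge2$,*
$$R(T,\zeta)\ge c\,\varepsilon_N,$$
*where $c>0$ depends only on $p_1$, $\theta$, and $B'$.*

*Remark 3.1.* Thus, at each monotone model with $N\varepsilon_N^2\ge2$, the estimator $\hat t$ is within a constant factor of every such competitor, including one designed for that model. The condition $N\varepsilon_N^2\ge2$ holds for large $N$ if $\mu\{\eta=0\}<1/2$. If $\mu\{|\eta|\le\varepsilon\}$ is of order $\varepsilon^\alpha$, then $\varepsilon_N$ is of order $N^{-1/(2+\alpha)}$.

For regular models we can compare constants, and monotonicity is not needed. The concentrations, the weights, and $\theta$ may now depend on $N$. We assume the following.

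(A) The function $L$ has a unique point of global minimum $t^B$, and $L(t^B)<p_*$.

(B) The numbers $\theta$, $1-\theta$, and $N^{-1}\sum(w_j-\bar w)^2$ are bounded away from zero, where $\bar w=N^{-1}\sum w_j$.

(C) The densities are positive and continuous at $t^B$, and $f=u'(t^B)$ exists and is positive.

Put
$$r_N^2=\frac1N\sum_j b_j^2m_{w_j}(t^B),\qquad \kappa_N=\Bigl(\frac{2r_N}{f}\Bigr)^{2/3}N^{-1/3},\qquad \eta'=\eta'(t^B)=\frac f{m(t^B)} .$$
By (2), $m_{w_j}(t^B)$ is proportional to $v_j$. Also, (3) gives $N^{-1}\sum b_j(\bar w-w_j)=v(\bar w)$. The Cauchy–Schwarz inequality therefore shows that $r_N$ is minimized by the generalized least squares weights
$$b_j^*=\frac{v(\bar w)}{I_N}\,\frac{\bar w-w_j}{v_j},\qquad I_N=\frac1N\sum_j\frac{(\bar w-w_j)^2}{v_j}.$$
Denote the corresponding values by $r_N^*$ and $\kappa_N^*$. Let $Z=\operatorname{argmin}_s(W(s)+s^2)$, where $W$ is a two-sided standard Wiener process.

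**Theorem 3.5.** *Let* (A), (B), *and* (C) *hold.*

(i) *If* (3) *and* (4) *hold with a fixed $B$, then $(\hat t-t^B)/\kappa_N$ converges weakly to $Z$, and*
$$\mathsf E\,\eta(\hat t)^2=(\eta'\kappa_N)^2\bigl(\mathsf EZ^2+o(1)\bigr).$$
*If, in addition, $h_2/h_1$ is twice differentiable at $t^B$, then*
$$\mathsf E\bigl[\hat t-t^B;\ |\hat t-t^B|\le1\bigr]=-\frac{\eta''(t^B)}{2\eta'}\,\kappa_N^2\,\mathsf EZ^2+o(N^{-2/3}).$$

(ii) *Let $T_N$ be unbiased with remainder $\zeta_N$. Suppose that, at the given model, $T_N\to t^B$ in probability and $\mathsf E\zeta_N^2=o(N^{-2/3})$. Then*
$$\liminf_{N\to\infty}\frac{\mathsf E\,\eta(T_N)^2}{(\eta'\kappa_N^*)^2}\ge\Bigl(\frac9{2000}\Bigr)^{1/3}=0.165\ldots$$

*Remark 3.2.* Under (B) the weights $b_j^*$ are bounded. They satisfy (4) for $\theta=\bar w$, and for every $\theta$ if the sample is classified. Since $\mathsf EZ^2=0.2635\ldots$ [6], in these cases $\hat t$ has asymptotic efficiency at least $0.62$ among the estimators in (ii).

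## 4. Proof of theorems

The proof of Theorem 3.1 rests on the following identity. Put $\phi_j=m_{w_j}/m$ on $\mathcal X$. This function is bounded.

**Lemma 4.1.** *For every bounded Borel function $\psi$,*
$$\sum_j b_j\,\mathsf E\bigl[\psi(\tau_j)\phi_j(\tau_j);\ |\tau_j|<\infty\bigr]=0 .$$

*Proof.* The observations are almost surely distinct and belong to $\mathcal X$. A finite $\tau_j$ equals some $\xi_i$ with $i\ne j$.

Fix all observations except $\xi_j$, and take a point $x$ different from them. Let $A^-$ and $A^+$ be the minima of $S_j$ on $(-\infty,x]$ and $[x,\infty)$. If $\xi_j$ is placed at $x$, the minimum of $S$ becomes
$$C_j(x)=\min(A^-,A^++b_j).$$
For $b_j>0$, the event $\tau_j>x$ means $A^--A^+>Ub_j$. For $b_j<0$, it means $A^+-A^-\le U|b_j|$. Integrating over $U$, we get in both cases
$$b_j\,\mathsf P_U\{\tau_j>x\}=C_j(x)-\min S_j .$$
Hence
$$b_j\,\mathsf P_U\{\tau_j=\xi_i\}=C_j(\xi_i-)-C_j(\xi_i+).\tag{6}$$

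The right-hand side compares the two orders in which observations $i$ and $j$ can stand next to each other. To write it out, let $S_{ij}$ be the sum without both terms, and put
$$Q_{ij}(x)=\min\Bigl(\min_{t\le x}S_{ij}(t),\ \min_{t\ge x}S_{ij}(t)+b_i+b_j\Bigr).$$
When $\xi_i=x$, the right-hand side of (6) equals
$$D_{ij}(x)=\min\bigl(Q_{ij}(x),S_{ij}(x)+b_j\bigr)-\min\bigl(Q_{ij}(x),S_{ij}(x)+b_i\bigr).$$
The function $D_{ij}$ depends on neither $\xi_i$ nor $\xi_j$, and $D_{ji}=-D_{ij}$. Since $\xi_i$ has distribution $\phi_i\,d\mu$, the sum in the lemma is
$$\sum_{i\ne j}\int\psi(x)\phi_i(x)\phi_j(x)\,\mathsf ED_{ij}(x)\,\mu(dx).$$
The terms $(i,j)$ and $(j,i)$ cancel. □

*Proof of Theorem 3.1.* By (2), $b_j\phi_j/N=c_j+\lambda_j\eta$. Lemma 4.1 thus becomes
$$\mathsf E\,\psi(\hat t)\eta(\hat t)=-\sum_jc_j\,\mathsf E\bigl[\psi(\tau_j);\ |\tau_j|<\infty\bigr].\tag{7}$$
Taking $\psi=1$ and using $\sum c_j=0$ proves (i).

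An infinite $\tau_j$ equals $-\infty$ if $b_j>0$ and $+\infty$ if $b_j<0$. In the first case $S(-\infty)\le\min S_j+b_j\le\min S+B$. In the second case $S(+\infty)\le\min S_j\le\min S+B$. Since $L_N(-\infty)=p_1$ and $L_N(+\infty)=p_2$, the first claim of (ii) follows. The second is Hoeffding's inequality for $L_N$ at a point of minimum of $L$.

In the setting of (iii), $c_j=\lambda_j$ if $w_j=0$ and $c_j=-\lambda_j$ if $w_j=1$. Therefore
$$\mathsf E\bigl[2\pi(\hat t)-1;\ |\hat t|<\infty\bigr]=\mathsf P\{\hat t=-\infty\}-\mathsf P\{\hat t=+\infty\},$$
which is (iii). □

*Proof of Theorem 3.2.* Let $\theta>\max w_j$; the other case follows by exchanging the classes. Let $h$ be the standard normal density. Put $\nu=1$ on $[0,\infty)$ and $\nu=-1$ on $(-\infty,0)$. For $|z|<1$, consider the model $h_1=h(1+z\nu)$, $h_2=h$. The sample has density
$$\prod_j h(x_j)\bigl(1+zw_j\nu(x_j)\bigr).\tag{8}$$
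So $P_+(z)=\mathsf P_z\{0\le T<\infty\}$, $P_-(z)=\mathsf P_z\{-\infty<T<0\}$, and $\mathsf E_z\zeta$ are polynomials in $z$. Unbiasedness gives
$$\frac{p_2-p_1(1+z)}{1+\theta z}\,P_+(z)+\frac{p_2-p_1(1-z)}{1-\theta z}\,P_-(z)=\mathsf E_z\zeta .$$
This is an identity of rational functions. Each numerator equals $v(\theta)/\theta\ne0$ at the zero of its denominator. Hence $P_+(-1/\theta)=P_-(1/\theta)=0$.

Since $w_j<\theta$, expression (8) is still a strictly positive density at $z=\pm1/\theta$. Thus, for Lebesgue almost every sample, $T$ is infinite with probability one. □

For the upper bounds we need a standard maximal inequality. For a Borel set $D$, put
$$S^D(t)=\sum_jb_j\mathbb 1\{\xi_j\in D,\ \xi_j\le t\},\qquad n_D=\sum_j\mathsf P\{\xi_j\in D\}.$$

**Lemma 4.2.** *With an absolute constant $C$,*
$$\mathsf E\sup_t|S^D(t)-\mathsf ES^D(t)|^2\le CB^2n_D,\qquad \mathsf E\sup_t|S^D(t)-\mathsf ES^D(t)|^4\le CB^4(n_D+n_D^2).$$

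*Proof.* Symmetrize with independent random signs. Given the sample, the resulting process is a martingale in $t$. By the Doob and Khintchine inequalities, the $p$th moment of its supremum is at most $CB^pn^{p/2}$ for $p=2,4$, where $n$ is the number of observations in $D$. Finally, $\mathsf En=n_D$ and $\mathsf En^2\le n_D+n_D^2$. □

*Proof of Theorem 3.3.* Let $J=\{x\in\mathcal X:|\eta(x)|\le\varepsilon_N\}$ and $\gamma=\mu(J)$. By right continuity, $N\gamma\varepsilon_N^2\ge1$. Put
$$\Psi(x)=\mu(J\cap(-\infty,x])/\gamma,\qquad \psi=2\Psi-1 .$$
Since $\eta$ is nondecreasing on $\mathcal X$, we have $\psi=\operatorname{sign}\eta$ on $\mathcal X\setminus J$. Hence $\psi\eta\ge|\eta|-2\varepsilon_N$ everywhere. If $\tau_j$ is infinite, then $c_j\psi(\tau_j)=-|c_j|$. Together with (7) and $\sum c_j=0$, this gives
$$\mathsf E|\eta(\hat t)|+\sum_j|c_j|\,\mathsf P\{|\tau_j|=\infty\}\le2\varepsilon_N-2\sum_jc_j\,\mathsf E\Psi(\tau_j).\tag{9}$$

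Let $t^*$ be a measurable minimizer of $S$. We claim that almost surely
$$b_j\mathbb 1\{\xi_j\le\tau_j\}\ge b_j\mathbb 1\{\xi_j\le t^*\}.\tag{10}$$
If $b_j>0$ and $\xi_j\le t^*$, then $S_j(t)\ge S_j(t^*)+b_j$ for all $t<\xi_j$. No such $t$ belongs to $M_j$, so $\tau_j\ge\xi_j$. If $b_j<0$ and $\xi_j>t^*$, then $S_j(t)\ge S_j(t^*)+|b_j|$ for all $t\ge\xi_j$. So $\tau_j\le\xi_j$, and equality has probability zero. This proves (10).

Multiply (10) by $\mathbb 1\{\xi_j\in J\}$, sum over $j$, and take expectations. As $\tau_j$ is independent of $\xi_j$, the left-hand side becomes
$$N\sum_j\mathsf E\int_{J\cap(-\infty,\tau_j]}(c_j+\lambda_j\eta)\,d\mu\le N\gamma\Bigl(\sum_jc_j\,\mathsf E\Psi(\tau_j)+\varepsilon_N\Bigr).$$
The right-hand side becomes $\mathsf ES^J(t^*)$. For nonrandom $t$ we have $|\mathsf ES^J(t)|\le N\gamma\varepsilon_N$, so Lemma 4.2 gives
$$\mathsf ES^J(t^*)\ge-N\gamma\varepsilon_N-C\sqrt{N\gamma}.$$
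Consequently,
$$-\sum_jc_j\,\mathsf E\Psi(\tau_j)\le2\varepsilon_N+\frac C{\sqrt{N\gamma}}\le(2+C)\varepsilon_N .$$

Substitute this into (9). The sum on the left of (9) dominates $\mathsf E|\hat\zeta|$. It also dominates $p_*\mathsf P\{\hat t\notin\mathcal X\}$, because $p_*\lambda_j\le|c_j|$. The theorem follows. □

Both lower bounds use the bounded function
$$k=\frac{v(\theta)h_1h_2}{m^2}=\frac{(p_2-(1-\theta)\eta)(p_1+\theta\eta)}{v(\theta)}\quad\text{on }\mathcal X,\qquad k=0\ \text{ elsewhere}.$$

*Proof of Theorem 3.4.* Constants below depend only on $p_1,\theta,B'$. Write $R=R(T,\zeta)$ and $Y=\eta(T)-\zeta$.

Since $\eta$ is bounded, so is $\varepsilon_N$. It therefore suffices to prove $R\ge c\varepsilon$ for $\varepsilon=\min(\varepsilon_N,p_*/2)$. Let $J=\{x\in\mathcal X:|\eta(x)|<\varepsilon\}$. By the definition of $\varepsilon_N$,
$$\mu(J)\le\frac1{N\varepsilon_N^2}\le\frac12 .$$
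So one of $H_1(J),H_2(J)$ is at most 1/2. By symmetry assume that it is $H_2(J)$, and put $\nu=\mathbb 1_J-H_2(J)$. Then $|\nu|\le1$, and $\nu k\ge p_1p_2/8$ on $J$. Markov's inequality gives $\mathsf P\{T\notin J\}\le R/\varepsilon$. Hence
$$\mathsf E(\nu k)(T)\ge\frac{p_1p_2}8-\frac{CR}\varepsilon .\tag{11}$$

Replace $h_2$ by $h_2(1+z\nu)$, where $-1<z<1$. The set $\mathcal X$ is unchanged, and on it $\eta$ is increased by
$$\delta_z=\frac{z\nu k}{1+z\nu(1-\theta)h_2/m}.$$
Put $\delta_z=0$ elsewhere. The likelihood ratio of the sample is
$$\Lambda_z=\prod_j(1+zs_j),\qquad s_j=\frac{(1-w_j)h_2\nu}{m_{w_j}}(\xi_j).$$
The $s_j$ are independent and centered, $|s_j|\le1$, and
$$\sum_j\mathsf Es_j^2\le NH_2(J)\le C/\varepsilon^2 .$$
Unbiasedness gives
$$\mathsf E\bigl[(Y+\delta_z(T))\Lambda_z\bigr]=0 .\tag{12}$$
Since $0\le(1-\theta)h_2/m\le1$, the left-hand side is holomorphic in the disc $|z|<1$. So (12) holds for complex $z$ as well.

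Take $z=iy$ with $y=a\varepsilon$, where $0<a\le1$ will be chosen small. The reason for an imaginary $z$ is that $|\Lambda_z|^2=\prod(1+y^2s_j^2)$ is then nearly constant. Indeed, independence gives
$$\mathsf E|\Lambda_z-1|^2=\mathsf E|\Lambda_z|^2-1\le Ca^2,$$
$$\operatorname{Var}|\Lambda_z|^2\le(\mathsf E|\Lambda_z|^2)^2\Bigl(\exp\Bigl(y^4\sum_j\mathsf Es_j^4\Bigr)-1\Bigr)\le Cy^2 .$$
For small $a$ we have $\mathsf E|\Lambda_z|^2\le2$, and therefore $|\Lambda_z|\le2+(|\Lambda_z|^2-\mathsf E|\Lambda_z|^2)^2$. Since $|Y|\le C$ and $\mathsf E|Y|\le R$,
$$|\mathsf EY\Lambda_z|\le2R+Cy^2 .$$
On the other hand, $|\delta_z-iy\nu k|\le Cy^2$ and $y\le a$, so
$$|\mathsf E\delta_z(T)\Lambda_z|\ge y\,\mathsf E(\nu k)(T)-Cay .$$
Combining these bounds with (11) and (12), we get
$$(2+Ca)R\ge a\varepsilon\Bigl(\frac{p_1p_2}8-Ca\Bigr).$$
A sufficiently small fixed $a$ gives the result. □

*Proof of Theorem 3.5.* Constants may now depend on the model.

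(i) Let $\varrho(t)$ be the $(H_1+H_2)$-measure of the interval between $t^B$ and $t$. By (A) and (C),
$$L(t)-L(t^B)\ge c\varrho(t)^2,\qquad |\eta(t)|\le C\varrho(t).$$
Let $x=yN^{-1/3}$ with $y$ large. If $\varrho(\hat t)>x$, then $S(t)\le S(t^B)+2B$ for some $t$ and some $l\ge0$ with $2^lx<\varrho(t)\le2^{l+1}x$. At this point the centered increment of $S$ is at least $cN4^lx^2/2$ in absolute value. Lemma 4.2 gives
$$\mathsf P\{\varrho(\hat t)>yN^{-1/3}\}\le C\sum_{l\ge0}\frac{(N2^lx)^2}{(N4^lx^2)^4}\le Cy^{-6}.\tag{13}$$

Consider the process
$$X_N(s)=\frac{S(t^B+\kappa_Ns)-S(t^B)}{r_N\sqrt{N\kappa_N}} .$$
Its mean tends to $s^2$ locally uniformly. By the Lindeberg theorem, its centered finite-dimensional distributions converge to those of $W$. On an interval of fixed length $\delta$, Lemma 4.2 bounds the fourth moment of the centered oscillation by $C\delta^2+o(1)$, which gives tightness. Thus $X_N$ converges weakly to $W(s)+s^2$ in the topology of locally uniform convergence.

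We apply Theorem 2.7 of [9]. It states that, under such convergence, tight points that minimize $X_N$ up to $o_P(1)$ converge weakly to the minimizer of the limit, provided the limit is continuous, tends to infinity, and has a unique minimizer almost surely. Uniqueness holds by Lemma 2.6 of [9]. When finite, $\hat t$ lies within $1/N$ of a point where $S\le\min S+2B$. Together with (13), this shows that $(\hat t-t^B)/\kappa_N$ converges weakly to $Z$.

By (13), the variables $\eta(\hat t)^2/\kappa_N^2$ are uniformly integrable, which gives the second moment. For the last claim, expand $\eta(\hat t)$ to the second order at $t^B$ and take expectations. By Theorem 3.1, $\mathsf E\eta(\hat t)$ is exponentially small. By (13), the complement of any fixed neighborhood of $t^B$ contributes $O(N^{-2})$, and the Taylor remainder contributes $o(N^{-2/3})$.

(ii) Write $\kappa=\kappa_N^*$ and $V_N=(T_N-t^B)/\kappa$. Passing to a subsequence, assume that the ratio in the statement tends to $\sigma^2<\infty$.

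Fix $a>0$ and put $K(s)=(1-s^2/a^2)_+$. This is the classical minimizer of the $L^2$ norm for given mass and variance [7]. Since $T_N\to t^B$ in probability and $\eta(t)\sim\eta'\cdot(t-t^B)$ near $t^B$,
$$\liminf_N\mathsf EK(V_N)\ge1-\sigma^2/a^2 .\tag{14}$$

Let $\nu(x)=K((x-t^B)/\kappa)$ and
$$\nu_i=\alpha_i\Bigl(\nu-\int\nu h_i\Bigr),\qquad \alpha_1=-\frac{(1-\bar w)p_1}{v(\bar w)},\qquad\alpha_2=\frac{\bar wp_2}{v(\bar w)} .$$
Then $\nu_2-\nu_1=\nu+O(\kappa)$ uniformly. Write the unbiasedness relation for the densities $h_i(1+z\nu_i)$ and differentiate it at $z=0$. This is legitimate because the integrand and its derivative are bounded for fixed $N$. We obtain
$$\mathsf E\bigl[k(\nu_2-\nu_1)\bigr](T_N)=-\mathsf E\Bigl[(\eta(T_N)-\zeta_N)\sum_js_j\Bigr],\qquad s_j=\frac{w_jh_1\nu_1+(1-w_j)h_2\nu_2}{m_{w_j}}(\xi_j).\tag{15}$$

Put $q=p_1h_1(t^B)=p_2h_2(t^B)$. Then
$$m_w(t^B)=\frac{q\,v(w)}{p_1p_2},\qquad k(t^B)=\frac q{m(t^B)},\qquad (r_N^*)^2=\frac{q\,v(\bar w)^2}{p_1p_2I_N}.$$
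The left-hand side of (15) equals $k(t^B)\,\mathsf EK(V_N)+o(1)$. The $s_j$ are independent and centered. By continuity of the densities at $t^B$, uniformly in $j$,
$$\mathsf Es_j^2=\kappa\,m_{w_j}(t^B)\Bigl(\frac{p_1p_2(\bar w-w_j)}{v(\bar w)v_j}\Bigr)^2\int K^2+o(\kappa).$$
Summing over $j$ gives
$$\sum_j\mathsf Es_j^2=N\kappa\Bigl(\frac{q^2}{(r_N^*)^2}\int K^2+o(1)\Bigr).$$

Apply the Cauchy–Schwarz inequality to (15) and use $N\kappa^3f^2=4(r_N^*)^2$. This yields
$$\limsup_N\bigl(\mathsf EK(V_N)\bigr)^2\le4\sigma^2\int K^2=\frac{64}{15}\,a\sigma^2 .$$
Comparison with (14) shows first that $\sigma>0$. Taking $a=\sqrt5\,\sigma$ then gives $16/25\le64\sqrt5\,\sigma^3/15$, that is, $\sigma^6\ge9/2000$. □

## 5. Concluding remarks

The two estimators compared in [8] meet different requirements. The minimal empirical risk estimator, in the form (5), is centered for every pair of densities, and for nondegenerate monotone models no estimator with this property is better by more than a constant factor. The empirical Bayes estimator is faster at smooth models, but by Theorems 3.4 and 3.5 no correction can make it unbiased with a negligible remainder while keeping its mean error of order $N^{-2/5}$.

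We have not determined the best constant in Theorem 3.5(ii). In the cases of Remark 3.2, it lies between $0.165$ and $0.264$.

## Bibliography

1. M. Banerjee, C. Durot, and B. Sen, *Divide and conquer in nonstandard problems and the super-efficiency phenomenon*, Ann. Statist. **47** (2019), 720–757; arXiv:1605.04446.
2. R. Dai, H. Song, R. F. Barber, and G. Raskutti, *The bias of isotonic regression*, Electron. J. Stat. **14** (2020), 801–834.
3. A. Derumigny and J. Schmidt-Hieber, *On lower bounds for the bias-variance trade-off*, Ann. Statist. **51** (2023), 1510–1533.
4. L. Goldstein and G. Reinert, *Stein's method and the zero bias transformation with application to simple random sampling*, Ann. Appl. Probab. **7** (1997), 935–952.
5. C. Greene and D. J. Kleitman, *Strong versions of Sperner's theorem*, J. Combin. Theory Ser. A **20** (1976), 80–88.
6. P. Groeneboom and J. A. Wellner, *Computing Chernoff's distribution*, J. Comput. Graph. Statist. **10** (2001), 388–400.
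7. J. L. Hodges and E. L. Lehmann, *The efficiency of some nonparametric competitors of the t-test*, Ann. Math. Statist. **27** (1956), 324–335.
8. Yu. Ivan'ko and R. Maĭboroda, *The asymptotic behavior of threshold-based classification rules constructed from a sample from a mixture with varying concentrations*, Theor. Probability and Math. Statist. **74** (2007), 37–47.
9. J. Kim and D. Pollard, *Cube root asymptotics*, Ann. Statist. **18** (1990), 191–219.
10. R. C. Liu and L. D. Brown, *Nonexistence of informative unbiased estimators in singular problems*, Ann. Statist. **21** (1993), 1–13.
11. F. Merkl and L. Mohammadi, *Optimal third root asymptotic bounds in the statistical estimation of thresholds*, Ann. Statist. **35** (2007), 2193–2218.
12. L. Mohammadi and S. van de Geer, *On threshold-based classification rules*, IMS Lecture Notes Monograph Series, vol. 42, 2003, pp. 261–280.
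13. L. P. R. Pimentel, *On the location of the maximum of a continuous stochastic process*, J. Appl. Probab. **51** (2014), 152–161.
14. S. S. Wilks, *Determination of sample sizes for setting tolerance limits*, Ann. Math. Statist. **12** (1941), 91–96.
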